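# Conjunctive Queries over Trees with Boolean Combinations of XPath Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Koch, and Schulz classified the complexity of conjunctive queries over ordered trees for all subsets of seven binary axes. We extend their dichotomy to every finite set of relations, of any arity, that are Boolean combinations of XPath axes. The *NextSibling* relation, which is not an XPath axis, may be added to the set but may not occur inside a combination. Nodes may carry several labels. We prove that evaluation is in polynomial time if all the relations are closed under minimum with respect to a single one of seven explicit traversal orders, and that otherwise it is NP-complete on some fixed tree. All seven orders are needed, among them a breadth-first order that reverses the sibling order at every second depth. Deciding the criterion from the defining formulas is coNP-complete.

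## 1. Introduction

Gottlob, Koch, and Schulz [2006] studied conjunctive queries over trees with unary labels and binary relations from the set

$$\mathbf{Ax}=\{\mathit{Child},\mathit{Child}^+,\mathit{Child}^*,\mathit{NextSibling},\mathit{NextSibling}^+,\mathit{NextSibling}^*,\mathit{Following}\}.$$

Their main theorem says that evaluation over $F\subseteq\mathbf{Ax}$ is in P if the axes of $F$ have the $\underline{X}$-property with respect to a common total order, and is NP-complete otherwise. We ask how much of this depends on the particular list $\mathbf{Ax}$. The question touches three lines of work.

**XML queries.** A condition in a query often combines several axes: "$y$ is a descendant but not a child of $x$", or "one of $y$ and $z$ precedes $x$ in document order". The classification of evaluation over $\mathbf{Ax}$ does not cover such conditions, and neither does the classification of containment by Björklund, Martens, and Schwentick [2011]. There are infinitely many of them, so they cannot be treated by one reduction per pair of relations.

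**List constraint satisfaction.** On a single tree, labels act as lists of permitted values, and the dichotomy of Bulatov [2011] for conservative constraint problems applies. Its criterion can be tested in polynomial time on a given finite structure [Carbonnel 2016], and its binary case is well understood [Hell and Rafiey 2011; Kazda 2011]. Zhuk [2026] recently gave one algorithm for all tractable conservative problems.

These results already imply an abstract dichotomy for trees: either some tree is hard, or a single polynomial-time algorithm works on all trees. However, the resulting criterion quantifies over infinitely many trees. It does not say which sets of relations are tractable, and it gives no decision procedure.

**Constraints over infinite orders and trees.** Explicit classifications are known for the relations definable in $(\mathbb{Q},<)$ [Bodirsky and Kára 2010] and in infinite regular trees [Pieper 2026]. They concern satisfiability in one unlabeled infinite structure, whereas our input includes a labeled tree. We borrow from this area the use of extreme amenability to make an operation symmetric [Bodirsky and Pinsker 2021].

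### Contributions

A *compound axis* is a relation of any arity defined by a quantifier-free formula over equality, $\mathit{Child}$, $\mathit{Child}^+$, $\mathit{NextSibling}^+$, and $\mathit{Following}$. These are the Boolean combinations of the navigational XPath axes. A *signature* is a finite set of compound axes, possibly together with $\mathit{NextSibling}$. In particular, every subset of $\mathbf{Ax}$ is a signature. We answer three questions.

1. Which signatures are tractable?
2. Does the $\underline{X}$-property, read for higher arities as closure under minimum, explain all of them?
3. Can they be recognized from their defining formulas?

Our main result is the following.

**Theorem 1.1.** *For a signature $F$, the following are equivalent.*

1. *For one of the seven orders of Table I, all relations of $F$ have the $\underline{X}$-property with respect to that order on all trees.*
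2. *Every tree has some total order with respect to which all relations of $F$ have the $\underline{X}$-property.*

*If these conditions hold, Boolean conjunctive queries over $F$ and unary labels are in P with respect to combined complexity. If they fail, there is a fixed tree, whose nodes may carry several labels, on which evaluation is NP-complete.*

| Order | Some relations with the $\underline{X}$-property |
|---|---|
| pre-order $<_{pre}$ | $\mathit{Child}^+$, $\mathit{Child}^*$, $\neg\mathit{Following}$, $<_{pre}$ |
| reverse post-order $>_{post}$ | $\mathit{Child}^+$, $\mathit{Child}^*$, $\neg\mathit{Following}$, $<_{post}$ |
| post-order $<_{post}$ | $\mathit{Following}$, $<_{post}$ |
| reverse pre-order $>_{pre}$ | $\mathit{Following}$, $<_{pre}$ |
| breadth-first left-to-right $<_{bflr}$ | $\mathit{Child}$ and the three sibling axes |
| breadth-first right-to-left $<_{bfrl}$ | $\mathit{Child}$ and the three sibling axes |
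| alternating breadth-first $<_{alt}$ | the same, and the relation $Z$ of Example 4.2 |

*Table I. The seven orders.*

For $F\subseteq\mathbf{Ax}$, the dichotomy with criterion (2) is the main theorem of Gottlob, Koch, and Schulz. We do not use their reductions. Theorem 1.1 is complemented in three ways.

- No order can be removed from the table (Theorem 4.3).
- Unless P = NP, the theorem becomes false if $\mathit{NextSibling}$ is allowed inside Boolean combinations (Remark 4.4). We do not classify that larger family.
- Deciding whether a signature satisfies (1) is coNP-complete (Theorem 6.1).

Section 2 fixes notation, and Section 3 recalls the general tools. Section 4 treats the tractable signatures. Section 5, the main part of the article, shows that all others are hard. Section 6 deals with recognition.

## 2. Preliminaries

Trees are finite, ordered, and unranked unless stated otherwise. A node may have any set of labels. We consider Boolean queries, since a candidate answer to any other query can be marked with new labels.

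Each node $x$ has an opening tag $l(x)$ and a closing tag $r(x)$, and all tags are linearly ordered as in an XML document. Pre-order compares opening tags, and post-order compares closing tags. These two orders and their reverses are the four *depth-first* orders. We say that $x$ is *left of* $y$ if $r(x)<l(y)$, that is, if $\mathit{Following}(x,y)$. Two nodes are *comparable* if they satisfy

$$K(x,y):=\mathit{Child}^*(x,y)\lor\mathit{Child}^*(y,x).$$

For incomparable $x,y$ there are unique distinct siblings $\hat x,\hat y$ with $\mathit{Child}^*(\hat x,x)$ and $\mathit{Child}^*(\hat y,y)$. We say that $x$ and $y$ *branch* at the depth of $\hat x$.

The three *breadth-first* orders put nodes of smaller depth first. Of two nodes of equal depth, $<_{bflr}$ puts the left one first and $<_{bfrl}$ the right one. The order $<_{alt}$ puts the left one first if they branch at an odd depth, and the right one otherwise.

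Operations act on tuples coordinatewise. An operation *preserves* a relation if it maps tuples of the relation to a tuple of the relation. It is *conservative* if it always returns one of its arguments. A conservative operation preserves every relation defined by a conjunctive query from arbitrary unary relations and relations that it preserves.

## 3. The $\underline{X}$-Property

**Definition 3.1.** A relation has the *$\underline{X}$-property* with respect to a total order if it is preserved by the binary minimum of that order.

For binary relations this is the property of Gutjahr, Welzl, and Woeginger [1992]. Its algorithmic use does not depend on the arity.

**Theorem 3.2** [Jeavons and Cooper 1995]. *Boolean conjunctive queries can be evaluated in polynomial combined time on the finite structures whose relations have the $\underline{X}$-property with respect to a common order. The order need not be given.*

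*Proof.* Enforce arc consistency, and reject if some variable has no value left. Otherwise consider the valuation that gives each variable its least remaining value. For an atom and each of its variables, choose a remaining tuple that supports this value. The minimum of the chosen tuples is the image of the atom under the valuation, so the atom is satisfied. □

A *selector* is a conservative ternary operation $w$ with $w(x,x,y)=w(x,y,x)=w(y,x,x)$. We write $x\circ y$ for this common value. On a two-element set, a selector is the majority ($x\circ y=x$), the minority ($x\circ y=y$), or the minimum of one of the two orders.

**Theorem 3.3** [Bulatov 2011; 2016]. *If a finite structure contains all unary relations and is preserved by no selector, then Boolean conjunctive query evaluation on it is NP-complete.*

This form follows from Theorem 1.1 and Proposition 2.2 of [Bulatov 2016]. With the operations $g,h$ of that proposition, $h(g(x,y,z),g(y,z,x),g(z,x,y))$ is a selector.

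We will need the following obstruction. It is an algebraic form of the asteroidal triples used for list homomorphisms by Feder and Hell [1998].

**Lemma 3.4.** *Let $P$ be a three-element set.*

*(a) No selector on $P$ preserves all three equivalence relations with two classes.*

*(b) There are no selectors $\beta,\gamma$ on $P$ such that $\beta(\bar x)\ne\gamma(\bar y)$ whenever $x_i\ne y_i$ for $i=1,2,3$.*

*Proof.* (a) Apply the selector to three distinct elements. Call the result $a$ and the other two $b,c$. Replacing $c$ by $b$ leaves the result $a$. Replacing $a$ by $c$ after that gives a result other than $b$, so $b\circ c=c$. But replacing $a$ by $b$ in the original triple gives a result other than $c$, so $b\circ c=b$.

(b) For $a\ne b$, the selector $\beta$ preserves the relation $\exists y\in\{a,b\}\,(x\ne y\land x'\ne y)$, which is $P^2\setminus\{(a,b),(b,a)\}$. Intersecting these relations in pairs gives the three equivalences of (a). □

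## 4. Polynomial-Time Results

The relations of a fixed signature can be computed from the tree in polynomial time. Theorem 3.2 therefore gives the polynomial-time part of Theorem 1.1. We now look at what the seven orders cover.

**Proposition 4.1.** *The binary relations in Table I have the $\underline{X}$-property with respect to the orders shown.*

*Proof.* The $<_{pre}$-minimum of two nodes has the least opening tag. It therefore preserves every inequality between tags whose smaller side is an opening tag. Now $\mathit{Child}^+(x,y)$ is $l(x)<l(y)\land l(y)<r(x)$, the case of $\mathit{Child}^*$ is similar, and $\neg\mathit{Following}(x,y)$ is $l(y)<r(x)$. Likewise, the $>_{pre}$-minimum preserves every inequality whose larger side is an opening tag, such as $r(x)<l(y)$. The other two depth-first orders are mirror images of these.

In a breadth-first order the parent function is monotone, and the children of each node form an interval, listed forwards or backwards. This gives the claim for $\mathit{Child}$ and the sibling axes. □

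**Example 4.2.** Let

$$Z(p,q,x,y):=\mathit{Child}(p,x)\land\mathit{Child}(q,y)\land\big(\mathit{NextSibling}^+(p,q)\lor\mathit{NextSibling}^+(y,x)\big).$$

This says that the parents $p,q$ of $x,y$ are equal or siblings, and that $x<_{alt}y$ if $p$ has odd depth and $y<_{alt}x$ otherwise. Take two tuples of $Z$. If their first entries are neither equal nor siblings, their $<_{alt}$-minimum is one of the two tuples. Otherwise the minimum is in $Z$ because it commutes with the parent function and preserves $<_{alt}$. So $Z$ has the $\underline{X}$-property with respect to $<_{alt}$.

It does not have the property with respect to $<_{bflr}$. Take $(p,p,x,y)\in Z$ and $(p,q,x',y')\in Z$ with $q$ right of $p$ and $x'$ left of $y$. Their minimum $(p,p,x',y)$ is not in $Z$. For $<_{bfrl}$, use a second tuple $(p',p,x',y')$ with $p'$ left of $p$ and $y'$ right of $x$.

**Theorem 4.3.** *For each of the seven orders, some signature has the $\underline{X}$-property with respect to that order and none of the other six.*

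*Proof.* For a total order $<$, let $M_<(x,y,z):=y\le x\lor z\le x$. This relation is preserved by the $<$-minimum. It is not preserved by the minimum of an order that reverses some pair $a<b$, because $(a,a,b)$ and $(a,b,a)$ would yield $(a,b,b)$. For a depth-first order, $M_<$ is a compound axis, so these four cases are done.

Next, $\mathit{Child}$ has the $\underline{X}$-property for no depth-first order. To see this, take edges $(p,x)$ and $(p',x')$ with $p'$ a sibling of $x$. If $p'$ is left of $x$, their $<_{pre}$-minimum is $(p,x')$. If $p'$ is right of $x$, their $<_{post}$-minimum is $(p',x)$. The other two orders are mirror images.

For $<_{bflr}$ and $<_{bfrl}$ we can thus take $\mathit{Child}$ together with the restriction of $M_<$ to triples of pairwise equal or sibling nodes. For $<_{alt}$ we take $\{\mathit{Child},Z\}$. □

**Remark 4.4.** The relation $\mathit{NextSibling}(x,y)\lor\mathit{NextSibling}(y,x)$ is symmetric and irreflexive. On a tree with two siblings it therefore has the $\underline{X}$-property for no order. Yet its queries are tractable. A connected query must be mapped into one list of siblings, and the parity of the position of one variable determines all other parities. Once they are fixed, each atom is closed under the left-to-right minimum, and Theorem 3.2 applies. This is why $\mathit{NextSibling}$ is excluded from compound axes.

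## 5. NP-Hardness Results

This section proves the following theorem.

**Theorem 5.1.** *If a signature $F$ is preserved by some selector on every tree, then $F$ satisfies condition (1) of Theorem 1.1.*

The rest of Theorem 1.1 follows. The ternary minimum of an order is a selector, so (2) implies (1). If (1) fails, some tree has no selector. We give this tree one label for each set of nodes and apply Theorem 3.3.

Fix $F$ as in Theorem 5.1, and let $F_0$ be the set of its compound axes. We need several definitions.

**The infinite tree.** Let $\mathbb{T}$ be the tree in which every node has a parent, any two nodes have a common ancestor, and the children of each node are indexed and ordered by $\mathbb{Q}$. Nodes have *levels* in $\mathbb{Z}$, increasing downwards. We write $x+1$ for the sibling of $x$ whose index is greater by one. The automorphism group of $\mathbb{T}$ is transitive on nodes. Let $G$ be its subgroup of level-preserving automorphisms.

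The *type* of a tuple is the set of atomic formulas that it satisfies in the vocabulary of compound axes. The same types occur in $\mathbb{T}$ as in finite trees, and the compound axes are exactly the unions of types. The tags of finitely many nodes cut the tag order of $\mathbb{T}$ into *gaps*. Every gap contains whole subtrees, rooted at arbitrarily deep levels.

**Blocks.** Two nodes are *near* if they are equal, siblings, or parent and child. The type of a tuple is determined by the order of its tags and by which entries are near. Two tuples are *apart* if no entry of one is near an entry of the other. The *blocks* of a tuple are its connected components under nearness.

Suppose an entry of a block has a parent $p$ outside the block. The entries strictly below $p$ are closed under nearness, so they make up the whole block. Hence $p$ is unique. We call it the *base* of the block, and its children in the block are the *top nodes*. Every other entry has its parent in the block.

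Distinct blocks $u,v$ of a tuple have distinct bases. If the base of $v$ is at least as deep as that of $u$, its subtree contains no entry of $u$, since otherwise it would itself be an entry of $u$. In this case $v$ lies in a single gap of $u$.

The *span* of a block is the interval from its first tag to its last. A tuple is *spread* if its blocks have disjoint spans. Its type is then determined by the types of the blocks and their left-to-right order. The *rank* of a nonempty relation is the largest number of blocks in any of its tuples. Tuples attaining the rank are *maximal*.

**Lemma 5.2.** *Some selector on $\mathbb{T}$ preserves $F_0$ and commutes with $G$. If $\mathit{NextSibling}\in F$, there is also a selector on $\mathbb{T}$ that preserves $F_0$ and commutes with $x\mapsto x+1$.*

*Proof.* Each finite subset of $\mathbb{T}$ lies in a finite subtree in which, for some $m$, every inner node has exactly the children with indices $-m,-m+\frac1m,\dots,m$. On this subtree, $y=x+1$ is defined by a chain of $m$ $\mathit{NextSibling}$ atoms. Selectors form a compact space, as each triple has at most three possible values. So the selectors of these subtrees yield one on $\mathbb{T}$ that preserves $F_0$, and also $y=x+1$ if $\mathit{NextSibling}\in F$.

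A topological group is *extremely amenable* if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. Under pointwise convergence, $\mathrm{Aut}(\mathbb{Q},<)$ is extremely amenable [Pestov 1998]. The property is preserved by products, extensions, and closures of directed unions [Kechris, Pestov, and Todorcevic 2005, Section 6]. The group $G$ is the closure of a directed union of finitely iterated wreath products of $\mathrm{Aut}(\mathbb{Q},<)$. Its action by conjugation on the selectors preserving $F_0$ therefore has a fixed point. □

From now on, selectors on $\mathbb{T}$ are assumed to preserve $F_0$. Let $\mathcal{S}$ be the set of compound axes preserved by all of them. A relation $R\in\mathcal{S}$ is *critical* if it has rank two and contains a tuple with two blocks $u,v$ such that at least one of the two spread arrangements of $u$ and $v$ is not in $R$.

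The theorem rests on three lemmata.

**Lemma 5.3.** *If $\mathcal{S}$ has no critical relation, then every nonempty relation of $F_0$ is, up to the order of its coordinates, a product of relations of rank one.*

**Lemma 5.4.** *If $\mathcal{S}$ has a critical relation, then $\mathit{NextSibling}\notin F$. Moreover, either $K\in\mathcal{S}$ or $F$ has the $\underline{X}$-property with respect to a depth-first order.*

**Lemma 5.5.** *(a) If $K\in\mathcal{S}$, then $F_0$ has the $\underline{X}$-property with respect to $<_{pre}$ or $>_{post}$.*

*(b) If every nonempty relation of $F_0$ is a product of relations of rank one, then $F_0$ has the $\underline{X}$-property with respect to a breadth-first order.*

*Proof of Theorem 5.1.* If there is a critical relation, apply Lemmata 5.4 and 5.5(a). Otherwise apply Lemmata 5.3 and 5.5(b), and use Proposition 4.1 for $\mathit{NextSibling}$. The conclusion passes from $\mathbb{T}$ to a finite tree by embedding that tree with its root on level 0. □

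We turn to the proofs of the three lemmata.

### Proof of Lemma 5.3

**Lemma 5.6.** *Suppose that $\mathcal{S}$ has no critical relation. Then every nonempty $R\in\mathcal{S}$ has a spread maximal tuple, and the blocks of any such tuple can be put in any left-to-right order without leaving $R$.*

*Proof.* We use induction on the rank $k$. The claim is trivial for $k=1$ and holds by assumption for $k=2$. Let $k\ge3$.

Suppose a block $u$ of a maximal tuple is left of all other entries. Let $R_u$ consist of the tuples $\bar x$ such that $(u',\bar x)\in R$ when $u'$ has the type of $u$, is left of $\bar x$, and is apart from $\bar x$. This is a union of types. It is preserved by every selector, because one $u'$ serves for any three tuples. Its rank is $k-1$. The same construction works on the right.

By induction, we may thus permute all blocks of a spread maximal tuple except the first, or all except the last. For $k\ge3$ these permutations generate all orders.

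To find a spread maximal tuple, take any maximal tuple and a block with deepest base. Write $\bar y$ for the coordinates of this block, and put

$$R'=\{\bar x\mid (\bar x,\bar y)\in R\text{ for tuples }\bar y\text{ all of whose entries are arbitrarily deep}\}.$$

A sufficiently deep $\bar y$ is apart from $\bar x$, and each of its blocks lies in one gap of $\bar x$. The contents of each gap can be copied, at any depth, into the corresponding gap of another tuple of the type of $\bar x$. So $R'$ is a union of types, and selectors preserve it because they are conservative. It contains the rest of the tuple we started from, and it has rank $k-1$.

By induction $R'$ has a spread maximal tuple. Extend it by a deep $\bar y$. By maximality $\bar y$ is a single block, so it lies in one gap. Since $k-1\ge2$, some block $u$ of the extended tuple is left of all other entries or right of all of them. A spread maximal tuple of $R_u$ now gives one of $R$. □

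Call a selector on $\mathbb{Q}$ *order-invariant* if it commutes with $\mathrm{Aut}(\mathbb{Q},<)$. Such a selector acts on all two-element sets in the same way.

**Lemma 5.7.** *Let $\beta,\gamma$ be order-invariant selectors and let $p,q\in\mathbb{Q}$. There are triples $\bar p,\bar q$ such that $p$ occurs in $\bar p$ at exactly the positions where $q$ occurs in $\bar q$, while $\beta(\bar p)=p$ and $\gamma(\bar q)\ne q$.*

*Proof.* If $\gamma$ is not the minority on pairs, take $\bar p$ injective with $\beta(\bar p)=p$. Fill the two free positions of $\bar q$ with one value $q'\ne q$ such that $\gamma(q',q',q)=q'$.

If $\beta$ is not the majority on pairs, take $\bar q$ injective, containing $q$, with $\gamma(\bar q)\ne q$. Fill the two free positions of $\bar p$ with one value $p'\ne p$ such that $\beta(p',p',p)=p$.

In the remaining case use $(p,p,p')$ and $(q,q,q')$ with $p'\ne p$ and $q'\ne q$. □

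The next lemma is used twice, so we state it abstractly. A *row* is a set $A\times\mathbb{Q}$, regarded as a sequence of *copies* of $A$. For a tuple $u$ over $A$, let $u^q$ be that tuple in copy $q$. The group $\mathrm{Aut}(\mathbb{Q},<)$ acts by moving copies. Given a reflexive symmetric relation "near" on $A$, we use it within each copy and define blocks and rank as before.

**Lemma 5.8.** *Let $w$ be a selector on a row that commutes with $\mathrm{Aut}(\mathbb{Q},<)$, and let $R\neq\emptyset$ be preserved by $w$ and this group. Let $H$ be a group of nearness-preserving permutations of $A$. Assume the following.*

*(i) Some maximal tuple of $R$ has its blocks in distinct copies. In any such tuple, we may move the blocks to any distinct copies and apply to each block an element of $H$, without leaving $R$.*

*(ii) For all $a,b\in A$ there is $h\in H$ such that, on $\{a,hb\}\times\mathbb{Q}$, the copy containing the value of $w$ depends only on the copies containing the arguments.*

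*Then $R$ is a product of relations of rank one.*

*Proof.* Let $(u_1^{q_1},\dots,u_k^{q_k})$ be a tuple as in (i), with blocks on the coordinate sets $I_1,\dots,I_k$.

*Step 1: exchanging a block.* Let $s\in R$ and fix $i_1\in I_1$. We modify $s$ once for each coordinate $i\notin I_1$, say $i\in I_j$. Each modification applies $w$ to the current tuple and to auxiliary tuples supplied by (i). The auxiliary tuples use only fresh copies, and each fresh copy holds a single block $hu_m$.

By (ii), we can choose the elements of $H$ for blocks $1$ and $j$ so that, at coordinates $i_1$ and $i$, the selector acts on copies through order-invariant selectors $\beta$ and $\gamma$. Apply Lemma 5.7, with $p,q$ the copies of the current entries at $i_1,i$. Put the current tuple at the positions of $p$. At the other positions, place block $1$ according to $\bar p$ and block $j$ according to $\bar q$. Only the order patterns matter, so the new copies can be chosen fresh. The result keeps the entry at $i_1$ and has its entry at $i$ in a fresh copy.

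At the end, every coordinate outside $I_1$ lies in a fresh copy reserved for its own block. Hence entries from different sets $I_j$ are not near. As $R$ has rank $k$, the entries on each $I_j$ form one block and lie in one copy. For $I_1$ this is the original copy of $s[i_1]$, so the block is $s[I_1]$. For $j>1$ the block is a copy of some $hu_j$.

Thus $s[I_1]$ is connected and may replace $u_1$. The same holds for the other blocks. Given $s_1,\dots,s_k\in R$, write $s_j[I_j]=v_j^{r_j}$. Repeated replacement and (i) show that

$$S=\{(p_1,\dots,p_k)\mid (v_1^{p_1},\dots,v_k^{p_k})\in R\}$$

contains all injective tuples.

*Step 2: $S=\mathbb{Q}^k$.* Applied to three copies of $v_j$, the selector returns one of them. Otherwise, keeping the other blocks fixed in separate copies, we would obtain more than $k$ blocks. So $w$ induces a selector on each coordinate of $S$, and these jointly preserve $S$.

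Suppose $S\ne\mathbb{Q}^k$, and take a missing tuple with as many distinct values as possible. Some value occupies a set $C$ of at least two coordinates. Let $P$ consist of three rationals close to this value, and keep the coordinates outside $C$ fixed. An assignment $C\to P$ then gives a tuple of $S$ exactly if it is not constant.

If $|C|=2$, this is the inequality relation on $P$. If $|C|>2$, set all but two coordinates of $C$ to one value $c\in P$, and intersect the resulting binary relations over all $c$. Again we obtain inequality on $P$. This contradicts Lemma 3.4(b).

Hence $(r_1,\dots,r_k)\in S$, and $R$ is the product of its projections to the sets $I_j$. □

*Proof of Lemma 5.3.* Regard the row $\mathbb{T}\times\mathbb{Q}$ as a forest in which nodes of different copies are related by $\mathit{Following}$ and are not siblings. It has the same types as $\mathbb{T}$, so each $R\in F_0$ is defined on it. By compactness and extreme amenability, the row has a selector that preserves $R$ and commutes with $\mathrm{Aut}(\mathbb{Q},<)$.

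Take $H=\mathrm{Aut}(\mathbb{T})$. Condition (i) holds by Lemma 5.6, and (ii) holds because we can choose $hb=a$. Apply Lemma 5.8 and restrict the product to one copy. □

### Proof of Lemma 5.4

A set of nodes is *$M$-scattered* if its members are pairwise incomparable and at distance greater than $M$. A selector on $\mathbb{T}$ is *$M$-monotone* if $w(\bar x)$ is left of $w(\bar y)$ whenever each $x_i$ is left of $y_i$, the triples have no node in common, and their nodes together form an $M$-scattered set.

**Lemma 5.9.** *Let $w$ be $M$-monotone.*

*(a) There is a node $e$ such that one of the following holds throughout all $M$-scattered sets right of $e$: the operation $\circ$ returns the left node, it returns the right node, or $w$ returns the median.*

*(b) There is an $M$-scattered set on which $w$ does not commute with $x\mapsto x+1$.*

*Proof.* (a) Let $f(x,y)$ be either $x\circ y$ or $y\circ x$. Suppose $f(x,y)=x$ for a scattered pair with $y$ left of $x$. Let $y',x'$ be any scattered pair right of $x$, with $y'$ left of $x'$. Choose very deep nodes $y''$ between $y$ and $x$, and $x''$ between $y'$ and $x'$. Monotonicity gives first $f(x'',y'')=x''$ and then $f(x',y')=x'$.

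Applying this to both choices of $f$, we see that sufficiently far to the right $\circ$ always returns the left node, always the right node, always its first argument, or always its second.

The last case is impossible. For $a,b,c,d$ in left-to-right order, it gives $w(a,a,c)=c$ and $w(b,d,d)=b$, against monotonicity.

In the third case, take $a,b,c$ in left-to-right order. Choose very deep nodes $b'$ between $b$ and $c$, and $c'$ right of $c$. Then $w(a,b,c)$ is left of $w(b',b',c')=b'$, so it is not $c$. Symmetrically it is not $a$. The argument works for every order of the arguments.

(b) Right of $e$, take a node $s$ between two of its siblings $a$ and $a+1$. Take $b$ left of $c$, both far below $s$ and far below their own lowest common ancestor. The left-to-right orders are $a,b,c$ and $b+1,c+1,a+1$. The first two alternatives of (a) fail to commute with the shift on $\{a,b\}$, and the median fails on $\{a,b,c\}$. □

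The proof of (a) applies equally to selectors on $\mathbb{Q}$, with every finite set regarded as scattered.

**Lemma 5.10.** *If $\mathcal{S}$ has a critical relation, then it has a binary relation $B$ that contains a pair of nodes that are not near, but does not contain both types of pairs that are incomparable and not near.*

*Proof.* Let $R$ be critical, witnessed by $(u,v)$. If both $u$ and $v$ are constant tuples, identifying variables gives $B$. Suppose that one of them is not constant, and let $w$ be any selector. We derive a contradiction.

Consider three tuples of $R$ whose blocks are automorphic images of $u$ and $v$. If any two of the six blocks are apart, or are identical and on the same coordinates, then $w$ takes each block whole from one argument. Otherwise its value would have at least three blocks. We use this observation throughout. Its first consequence is that, for all sufficiently large $M$:

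> (∗) Let $x_1,x_2,x_3$ be pairwise equal or at distance greater than $M$. Replace each by itself or a sibling, treating equal nodes alike. Then $w$ selects the same argument as before.

Indeed, the non-constant block contains a parent and child, or two siblings. In the first case, place automorphic images of $(u,v)$ with the child at $x_i$. This shows that $w$ selects among the $x_i$ as it does among their parents. In the second case, place the left sibling at $x_i$ and the right one at a sibling $y_i$ that is right of both $x_i$ and its replacement. This shows that $w$ selects among the $x_i$, and likewise among their replacements, as it does among the $y_i$.

*Case 1: $R$ contains one spread arrangement,* say with $u$ left of $v$. Let $\bar x,\bar y$ be as in the definition of $M$-monotonicity. Place an image of $u$ with its first top node at $x_i$, and an image of $v$ with its first top node at $y_i$. Choose the remaining top nodes so close to the first, in the sibling order, that images at distinct nodes have disjoint spans.

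The three resulting tuples are in $R$. Applying $w$ gives a spread tuple of $R$ with $u$ at $w(\bar x)$ and $v$ at $w(\bar y)$. Hence $w$ is $M$-monotone, and Lemma 5.9(b) contradicts (∗).

*Case 2: $R$ contains neither spread arrangement.* By symmetry, let $v$ lie in a gap inside the span of $u$. Let $p$ be the base of $v$, and let $q$ be the ancestor-or-self of $p$ on the level of the top nodes of $u$. Every image of $v$ below $p$ forms with $u$ a tuple of the same type.

Consequently, given a node $q'$ and an image $v'$ of $v$ far enough below it, there is an image $u'$ of $u$ with $(u',v')\in R$ whose top nodes are equal to $q'$ or are siblings as close to $q'$ as we wish. We say that $u'$ is placed at $q'$.

Take three siblings $q_1,q_2,q_3$, a node $q_i'$ far below each $q_i$, and an image $v_i$ of $v$ far below $q_i'$. For $v_i$, place $\hat u_i$ at $q_i$ and $u_i$ at $q_i'$, so that blocks with different indices have disjoint spans. By the observation, $w$ induces a selector on $\{v_1,v_2,v_3\}$.

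We claim that replacing every $v_1$ by $v_2$ in a triple does not affect whether $v_3$ is selected. Complete the original triple to tuples of $R$ using $(\hat u_1,v_1)$, $(u_2,v_2)$, and $(u_3,v_3)$. For the modified triple, replace $(\hat u_1,v_1)$ by $(\hat u_2,v_2)$. In both cases the value of $w$ is in $R$, so it is not spread. Thus $v_3$ is selected exactly when $u_3$ is. By (∗), applied to a top node, replacing $\hat u_1$ by $\hat u_2$ does not affect whether $u_3$ is selected. This proves the claim.

The claim holds for every permutation of the indices, contradicting Lemma 3.4(a). □

*Proof of Lemma 5.4.* Take $B$ from Lemma 5.10. There are two cases.

*Case 1: $B$ contains neither of the two incomparable types.* After inverting $B$ if necessary, we have, for all $z$ sufficiently deeper than $x$, that $B(x,z)$ holds exactly when $z$ is below $x$. So $K(x,y)$ holds exactly when there are arbitrarily deep $z$ with $B(x,z)\land B(y,z)$. Hence $K\in\mathcal{S}$.

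Suppose $\mathit{NextSibling}\in F$, and take a selector that commutes with the shift. Let $P=\{q,q+1,q+2\}$, and let $a$ and $b=a+d$ be members of $P$ with $d\in\{1,2\}$. Let $L$ consist of $a$ and one child of each member of $P$. On $P$, the formula

$$\exists z\in L\ \big(K(x,z)\land K(z+d,y)\big)$$

defines equality together with the pair $(a,b)$. Composing this relation with its inverse gives the equivalence that merges $a$ and $b$. All three such equivalences are preserved, contradicting Lemma 3.4(a).

*Case 2: $B$ contains exactly one of them,* say the type with $x$ left of $y$. Then every selector is $2$-monotone, so $\mathit{NextSibling}\notin F$ by Lemmata 5.2 and 5.9(b).

There are $\lambda,\rho\in\{l,r\}$ such that, for sufficiently deep $z$, we have $B(x,z)$ exactly if $z$ lies after the tag $\lambda(x)$, and $B(z,y)$ exactly if $z$ lies before $\rho(y)$. Fix $w$ and the node $e$ of Lemma 5.9(a). An automorphism moves any two tuples to the right of $e$, so it suffices to work there. All auxiliary nodes below are chosen very deep.

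Let $\lambda(x)<\lambda(y)$. Choose $z$ between these two tags and $z'$ after $\lambda(y)$. Then $B(x,z)$ and $B(y,z')$ hold, but $B(y,z)$ does not.

- If $\circ$ returns the left node on scattered sets, then $z\circ z'=z'\circ z=z$, and so $x\circ y=y\circ x=x$. Thus $\circ$ returns the node with least $\lambda$, which is the minimum for $<_{pre}$ or $<_{post}$.
- If $\circ$ returns the right node, the mirror argument shows that it returns the node with greatest $\rho$. This is the minimum for $>_{pre}$ or $>_{post}$.
- If $w$ returns the median, let $c$ be right of $e$ and left of both $x$ and $y$. Choose $z_0$ between $e$ and $c$, and $z_1$ right of $c$ and left of $x,y$. From $B(c,z_1)$ and $w(z_1,z,z')=z$ we get $w(c,x,y)\ne y$. From $B(z_0,c)$, $B(z_1,x)$, $B(z_1,y)$, and $w(z_0,z_1,z_1)=z_1$ we get $w(c,x,y)\ne c$. So $w(c,x,y)=x$, and in the same way $w(c,y,x)=w(c,x,x)=x$. Given two tuples of a relation of $F$, place a third between $e$ and both of them. Then $w$ computes their minimum with respect to $\lambda$.

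In each case $F$ has the $\underline{X}$-property with respect to a depth-first order. □

### Proof of Lemma 5.5

Fix a selector $w$ on $\mathbb{T}$ that commutes with $G$. The factors in part (b) are projections of relations of $F_0$, so they are preserved by $w$ and by all automorphisms.

**Lemma 5.11.** *Let $R$ have rank one and be preserved by $w$ and $\mathrm{Aut}(\mathbb{T})$. Then the level difference between any two coordinates is constant on $R$. If one of these differences is nonzero, $w$ commutes with the parent function on triples from a single level.*

*Proof.* Suppose the difference varies on a binary projection $B$ of $R$. The relation $E(x,y):=\exists z\,(B(x,z)\land B(y,z))$ is reflexive and symmetric. Its pairs are at distance at most some $d$, and some pair has level difference $k>0$.

By transitivity there is an $E$-path $x_0,\dots,x_n$ that descends $k$ levels at each step. Choose $n$ with $2nk>d^2+d$. Take $g_1,g_2,g_3\in G$ that fix $x_0$ and send the ancestor of $x_n$ on the level just below $x_0$ to three different siblings. The nodes $a_j=g_jx_n$ are at mutual distance $2nk$.

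No node $g_jx_m$ with $j\in\{1,2\}$ is $E$-related to $a_3$. Indeed, comparing levels would give $n-m\le d$, and then $a_j$ and $a_3$ would be at distance at most $d^2+d$. So $a_1$ and $a_2$ are joined by an $E$-path none of whose nodes is $E$-related to $a_3$.

In a triple over $\{a_1,a_2,a_3\}$, move the occurrences of $a_1$ along this path. Successive values of $w$ are $E$-related, so the move does not affect whether the value is $a_3$. By symmetry this contradicts Lemma 3.4(a).

For the second claim, take $t\in R$ with an entry $x$ whose parent $p$ is also an entry. Let $x_1,x_2,x_3$ lie on one level, with parents $p_1,p_2,p_3$. Choose automorphic images $t_i$ of $t$ that send $x$ to $x_i$ and send no node of $t$ other than $p$ into $\{p_1,p_2,p_3\}$. This is possible because the nodes branching off the path above $x_i$ can be moved.

In $w(t_1,t_2,t_3)$, the entry $w(x_1,x_2,x_3)$ is not a top node, so its parent is an entry. This parent is one of the $p_i$. It can therefore occur only at a coordinate where $t$ has $p$, and so it equals $w(p_1,p_2,p_3)$. □

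Consider a set with a permutation group and a selector that commutes with the group. Call a relation *invariant* if both preserve it. A *sorter* is a commutative conservative binary operation that commutes with the group and preserves every invariant relation.

**Lemma 5.12.** *Let $H$ act on $A$. On the row $A\times\mathbb{Q}$, take the group that moves copies by $\mathrm{Aut}(\mathbb{Q},<)$ and applies elements of $H$ independently in each copy. Let $w$ be a selector that commutes with this group and preserves the relation "in the same copy". If a single copy has a sorter, so does the row.*

*Proof.* We first find a conservative binary operation $f$ that commutes with the group and preserves all invariant relations, and that on arguments from different copies always returns the left one or always the right one. Let $\beta$ be the order-invariant selector that $w$ induces on copies.

Suppose $\beta$ is monotone, in the sense of Lemma 5.9 for $\mathbb{Q}$. By invariance, one alternative of that lemma holds on all of $\mathbb{Q}$. For the first two, take $f=\circ$. For the median, take $f(x,y)=w(x^-,x,y)$, where $x^-$ is $x$ moved to a copy left of both arguments. Since $w$ commutes with the group, the value does not change if we choose another such copy or apply an element of $H$ to $x^-$. So $f$ has the required properties.

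Suppose $\beta$ is not monotone. Then there are triples with $p_i<q_i$ for all $i$ and $\beta(\bar p)>\beta(\bar q)$. Declare all elements of $A$ near, and let $R$ be a nonempty invariant relation. Two neighboring blocks of a tuple of $R$ can be exchanged: place them according to $\bar p,\bar q$ inside an interval free of other blocks, keep the other blocks fixed, and apply $w$. Hence Lemma 5.8 applies, with the trivial group as its $H$. So $R$ is a product of relations each of whose tuples lies in a single copy. Let $f$ return the argument in the left copy, and its first argument if the copies agree. On each factor, $f$ returns one of the two tuples, so it preserves $R$.

Now let $g$ be the sorter of a copy, and consider $g(f(x,y),f(y,x))$. This operation is commutative and conservative, and it commutes with the group. For $s,t$ in an invariant relation $R$, the tuples $f(s,t)$ and $f(t,s)$ use the same copy at each coordinate. The tuples of $R$ that use these copies form an invariant relation on $A$, which $g$ preserves. So the operation is a sorter. □

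For $\sigma:\mathbb{Z}\to\{+,-\}$, order $\mathbb{T}$ as follows. Ancestors precede descendants. Of two nodes that branch at level $\ell$, the left one comes first exactly if $\sigma(\ell)=+$. Let $m_\sigma$ be the minimum of this order. For constant $\sigma$ the order is $<_{pre}$ or $>_{post}$.

**Lemma 5.13.** *(a) If $w$ preserves $K$, there is $\sigma$ such that $m_\sigma$ preserves every relation preserved by $w$ and $G$.*

*(b) If $w$ commutes with the parent function on each level, the same holds for those relations in which every coordinate is confined to one level.*

*Proof.* Consider a subtree of $\mathbb{T}$ cut off at a finite height, with its automorphism group. We show by induction on the height that there is a sorter on its nodes in case (a), and on its leaves in case (b). Height zero is trivial.

The subtrees below the root $o$ form a row. The selector preserves "in the same copy". In case (b) this follows from commuting with the parent function. In case (a) it follows because two nodes are in the same copy exactly if some child of $o$ is comparable with both. By Lemma 5.12 the row has a sorter $g$, which completes the induction for (b).

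For (a) we must add the root. It suffices to find a conservative binary operation $\sqcap$ that commutes with the group, preserves the invariant relations, and returns $o$ whenever an argument is $o$. Then $g(x\sqcap y,\,y\sqcap x)$, with $g(o,o)=o$, is a sorter. Indeed, for tuples $s,t$ of an invariant relation, $s\sqcap t$ and $t\sqcap s$ have $o$ at the same coordinates, and fixing these coordinates leaves an invariant relation on the row.

If $\circ$ will not serve as $\sqcap$, then $o\circ x=x$ or $x\circ o=x$ for some $x\ne o$. Let $y$ range over the other copies.

If $o\circ x=x$, preservation of $K$ gives $y\circ x=x$, so $w$ is the minority on pairs of copies. But then the pairs $(o,x),(o,y),(x,x)\in K$ yield $(x,y)\in K$, which is false.

Hence $o\circ x=o$ for all $x$, and $x\circ o=x$ for some $x\neq o$. Preservation of $K$ now gives $x\circ y=x$, so $w$ is the majority on pairs of copies. For any $x,x'$ in different copies, $w(x,x',o)$ is comparable with both $w(x,x',x)=x$ and $w(x,x',x')=x'$. It therefore equals $o$.

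Define $x\sqcap y=o$ if $y=o$, and $x\sqcap y=x$ otherwise. Let $s,t$ belong to an invariant relation, and let $s'$ be $s$ moved to fresh copies. Then $u=w(s,s',t)$ has $o$ exactly where $s$ or $t$ does. Take three distinct copies as arguments and note which position $w$ selects. Put $s$ at that position. At the other two, put translates of $u$, far enough away that the three tuples occupy disjoint intervals of copies in the same order pattern. The value of $w$ is $s\sqcap t$. This completes the induction for (a).

Next, the sorters have the form $m_\sigma$. In case (b) this holds because the orbit of a pair of leaves is determined by their order and branching level. In case (a) the group likewise gives one sign per level for pairs of siblings. Since the sorter preserves $K$, incomparable nodes behave like their sibling ancestors. If a node $x$ were preferred to a proper ancestor $y$, take a sibling $x'$ that is preferred to $x$. The pairs $(x,x),(y,x')\in K$ would yield $(x,x')\in K$. So ancestors are preferred.

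In case (b), encode a relation with fixed levels by the tuples of leaves whose ancestors on those levels satisfy it. The encoding is invariant. Since $m_\sigma$ commutes with the parent function on each level, it preserves the original relation on the subtree.

Finally, take subtrees covering the levels $-n,\dots,n$, and let $\sigma$ be a limit point of their sign sequences. Any two tuples can be moved by $G$ into all sufficiently large ones, and their minimum depends on finitely many signs. So $\sigma$ works on $\mathbb{T}$. □

**Lemma 5.14.** *Let $\mathcal{R}$ be a family of $G$-invariant relations that is closed under taking images under $\mathrm{Aut}(\mathbb{T})$. If some $m_\sigma$ preserves $\mathcal{R}$, then this is so for a constant $\sigma$ or for both alternating $\sigma$.*

*Proof.* The set $\Sigma$ of all such $\sigma$ is closed under shifts and pointwise limits. Let $\sigma,\sigma'\in\Sigma$ agree at $\ell$, and let $\tau$ follow $\sigma$ up to $\ell$ and $\sigma'$ from $\ell$ on. We claim that $\tau\in\Sigma$.

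Given two tuples, consider the finitely many level-$\ell$ nodes that are ancestors-or-self of their entries. Choose $\alpha\in G$ that fixes all nodes above level $\ell$ and moves each of these nodes to a sibling that is later in the $\sigma$-order, without reaching the next such node. For all entries $x,y$,

$$m_\tau(x,y)=m_{\sigma'}\big(m_\sigma(x,\alpha y),\ m_\sigma(\alpha x,y)\big).$$

If $x,y$ have the same ancestor-or-self on level $\ell$, the inner values are $x$ and $y$, and both sides equal $m_{\sigma'}(x,y)$. Otherwise let $z=m_\sigma(x,y)=m_\tau(x,y)$. The inner values are then $z$ and $\alpha z$, and $m_{\sigma'}$ returns $z$ because $\sigma'(\ell)=\sigma(\ell)$. This proves the claim.

If some $\sigma\in\Sigma$ has two equal consecutive signs, joining it repeatedly with its own shifts gives arbitrarily long constant runs. Then $\Sigma$ contains a constant sequence. Otherwise $\Sigma$ consists of the two alternating sequences. □

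Alternation is needed for the breadth-first orders, by Example 4.2. For the depth-first orders it can be removed.

**Lemma 5.15.** *If a compound axis $R$ is preserved by $m_\sigma$ and $m_{-\sigma}$ for alternating $\sigma$, then it has the $\underline{X}$-property with respect to $<_{pre}$.*

*Proof.* Call a tuple *sparse* if near entries are equal. A *sparse version* of $t$ is a sparse tuple with the same tag order. All sparse versions of $t$ have the same type.

*Step 1: $R$ contains the sparse versions of its tuples.* Let $t\in R$ have a non-constant block, with first top node $p$. If the block has a second top node, choose a sibling $z$ of $p$ in the gap immediately after $r(p)$. Otherwise choose a child $z$ of $p$ in the gap immediately after $l(p)$.

Obtain $t^*$ by moving all entries within the span of the block, as a whole, to a place very deep below $z$. Then $t^*$ has the type of $t$. Apply to $t,t^*$ whichever of $m_\sigma,m_{-\sigma}$ has sign $+$ on the level of $z$.

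In the first case, the entries in the subtree of $p$ stay, and the other entries of the span move below $z$. In the second case $p$ stays and its proper descendants move. Either way the tag order is unchanged and the number of near pairs decreases. Repeating this gives a sparse version.

*Step 2.* Let $s$ be the $<_{pre}$-minimum of $t,t'\in R$. Subdivide every edge of the finite tree spanned by their entries, and embed the result in $\mathbb{T}$ so that all branching occurs on levels with $\sigma(\ell)=+$. The images of $t,t'$ are sparse versions, and $m_\sigma$ acts on them as the $<_{pre}$-minimum. So $R$ contains the sparse versions of $s$.

*Step 3: restoring $s$.* The operation $h(x,y)=m_\sigma(x,m_{-\sigma}(x,y))$ preserves $R$. It returns $y$ if $y$ is an ancestor of $x$, and $x$ otherwise.

Let $s^\ell$ denote a tuple with the tag order of $s$ that agrees with $s$ on the entries of level at most $\ell$, and whose other entries are sparse and very deep. Its type depends only on $\ell$. For small $\ell$ it is in $R$ by Step 2, and for large $\ell$ it is $s$.

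Assume $s^\ell\in R$. For each entry $s[i]$ deeper than level $\ell$, let $c_i$ be its ancestor-or-self on level $\ell+1$. Choose $s^\ell$ so that $s^\ell[i]$ lies below a child of $c_i$ whose subtree contains no entry of $t$ or $t'$.

Neither $t[i]$ nor $t'[i]$ is a proper ancestor of $s[i]$, and one of them equals $s[i]$. Hence $h(h(s^\ell,t),t')$ changes exactly the coordinates with $s[i]=c_i$, and it sets them to $s[i]$. The result is a tuple $s^{\ell+1}\in R$. By induction, $s\in R$. □

*Proof of Lemma 5.5.* Part (a) follows from Lemmata 5.13(a), 5.14, and 5.15, applied to $F_0$.

For (b), the factors have constant level differences by Lemma 5.11. Suppose first that all differences are zero, so the entries of each tuple of a factor are equal or siblings. Lemma 5.12, with $A$ a single point, gives a sorter on the children of one node. It must be the left-to-right minimum or maximum. By transitivity, the factors are closed under this same operation below every node. For two tuples below different nodes, a breadth-first minimum returns one of the tuples. So $<_{bflr}$ or $<_{bfrl}$ works.

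Otherwise $w$ commutes with the parent function on each level. Let $\mathcal{R}$ consist of all restrictions of the factors to fixed levels. By Lemmata 5.13(b) and 5.14, it is preserved by $m_\sigma$ for a constant $\sigma$ or for both alternating ones. On tuples occupying the same levels, this gives closure under the minimum of $<_{bflr}$, $<_{bfrl}$, or $<_{alt}$. On tuples occupying different levels, a breadth-first minimum returns the higher tuple. So all factors, and hence their products, have the $\underline{X}$-property with respect to that order. □

This completes the proofs of Theorems 5.1 and 1.1.

## 6. Recognizing Tractable Signatures

**Theorem 6.1.** *Given the defining formulas of a signature, it is coNP-complete to decide whether the signature satisfies the conditions of Theorem 1.1.*

*Proof.* If $\mathit{NextSibling}$ is present, the proof of Theorem 5.1 shows that only the breadth-first orders need to be tested, and $\mathit{NextSibling}$ passes these tests. For membership in coNP, it thus suffices to bound the size of a counterexample for one $n$-ary compound axis and one order.

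Take two tuples of the relation whose minimum is not in it, and keep only their entries and the ancestors of these. Mark depth 0, the depths of the entries, and the depths of their lowest common ancestors. There are $O(n)$ marks, and every node at an unmarked depth has exactly one child. As long as five consecutive depths are unmarked, contract two of the middle ones. This preserves types, the tag order, comparisons of depth, and the parity of branching depths. The remaining counterexample has $O(n^2)$ nodes.

For hardness, given a propositional formula $\psi$ in $m$ variables, consider the compound axis

$$x\ne y\ \land\ \psi(u_1=v_1,\dots,u_m=v_m).$$

If $\psi$ is unsatisfiable, the relation is empty and has the $\underline{X}$-property for every order. Otherwise, on a two-node tree, its projection to $x,y$ is inequality, which no minimum preserves. □
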